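# Limits of Linear Programming Bounds for Order Constraints in Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Order constraints require chosen entries of an optimal transport plan to be its largest entries. Lim, Wynter and Lim (2022) proposed to search for such constraints by branch-and-bound, on a tree thinned by a saturation filter. For an $n\times n$ plan and $k$ constraints, solving every leaf separately uses linear programs with $O(n^{2k+2})$ inequalities in total. We prove that this exponent is optimal in the worst case, for all positive filter thresholds that leave the filter active. The lower bound concerns certifying the best leaf to inverse-polynomial accuracy. It allows any branching rule and any linear relaxations, chosen adaptively from a cost-independent library of size $2^{n^{o(1)}}$. We obtain the exponent $2k$ for uniform marginals on rectangular plans when saturated entries are filtered out, and for general marginals with no filter when $k\ge2$. The results are unconditional, and they count inequalities rather than running time.

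## 1. Introduction

An optimal transport (OT) plan is often read as an explanation: its large entries say which words, or which image regions, correspond to each other. Lim et al. (2022) made this reading controllable through *order constraints* (OC), which prescribe the positions of the $k$ largest entries. Once the positions are given, the problem is a linear program with $O(n^2)$ inequalities. When they are not given, there are up to $n^{2k}$ candidates, and Lim et al. search among them by branch-and-bound with a bound built from packing problems.

It is natural to try to improve this search through better bounds. One could tighten the relaxation, add auxiliary variables or cutting planes, or branch so that one linear program disposes of many candidates. We show that on worst-case inputs, and within the model of Section 2, these measures together cannot lower the exponent of plain enumeration.

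Consider a single order constraint, the setting of the main text-matching experiment of Lim et al. There are up to $n^2$ candidates, each with a program of size $O(n^2)$. These programs have the same costs and the same marginals, so one might expect them to share most of the work. Nevertheless, certifying which candidate is cheapest can require $n^{4-o(1)}$ inequalities.

The exponent has a simple source. An order constraint names a row and a column, so $k$ constraints make $2k$ choices among about $n$ options each. The remaining transport problem can be made to perform two further choices. We arrange for all $2k+2$ choices to interact, and then show that no single inequality accounts for more than a few of their combinations.

This paper makes three contributions: (1) we embed an arbitrary quadratic problem with $n^{2k+2-o(1)}$ assignments in the search tree of an $n\times n$ instance; (2) we prove a tail inequality that gives lower bounds against linear programs selected *after* the costs are known; and (3) we deduce the exact exponent $2k+2$ for the filtered tree, and lower bounds with exponent $2k$ for uniform rectangular marginals and for the unfiltered tree with $k\geq 2$.

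After a review of earlier work, Section 2 defines the model and states the results. Section 3 gives the embedding, which is contribution (1). Section 4 gives the tail inequality and the main proof, which are contributions (2) and (3). The longer proofs are in the Appendix.

**Related Work.** The packing bound of Lim et al. (2022) extends a relaxation of Kusner et al. (2015), and its pruning power was assessed experimentally. We know of no earlier lower bound for this search.

Our argument uses the connection between linear programs and nonnegative factorizations due to Yannakakis (1991). The hard objective is the squared unique-disjointness function of Fiorini et al. (2012), in the lopsided form familiar from data structure lower bounds (Pătraşcu, 2011). For $R$ variables with $q$ values each, the rectangle bound of Kaibel & Weltge (2015) already implies that *one* exact formulation for all such objectives needs $(q/2)^R$ inequalities. Chan et al. (2016) and Lee et al. (2015) treat matrices of this type in greater generality, including approximation. Gajarský et al. (2018) prove a parameterized bound $n^{\Omega(\sqrt k)}$ for independent sets of size $k$, and Cevallos et al. (2018) transfer extension complexity bounds to mixed-integer formulations.

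Those results count all the inequalities that must be available before the objective is known. Branch-and-bound pays only for the inequalities it uses on the given objective, and the available ones already include a complete description of every leaf. We therefore bound the number used.

Dey et al. (2023) and Gläser & Pfetsch (2024) bound the size of branch-and-bound trees with arbitrary split disjunctions over particular formulations. Our model allows arbitrary formulations but limits the library, so the two models are incomparable. The idea of letting a flow search for two more vertices after its endpoints are fixed appears in the 4-Clique reduction of Abboud et al. (2019). Our embedding resembles a reduction from weighted clique. We draw no running-time conclusion from it, since the weighted clique hypotheses have been refuted (Alman & Vassilevska Williams, 2026).

## 2. Searching for Order Constraints

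**Notation.** Let $[n]=\{1,\dots,n\}$. For positive probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$, let $U(a,b)$ be the set of nonnegative matrices with row sums $a$ and column sums $b$. A plan $\Pi$ has cost $f(\Pi)=\operatorname{tr}(D^T\Pi)$, where $D\ge0$ has largest entry $\|D\|_\infty$. For a function $g$ and a finite set $Z$, write $g(Z)=\sum_{z\in Z}g(z)$. Unless stated otherwise, $m=n$.

**The Search Tree.** A *sequence* is a list $\sigma=(e_1,\dots,e_\ell)$ of matrix positions with no repeated row or column. It defines the polytope
$$P_\sigma=\{\Pi\in U(a,b):\ \Pi_{e_1}\ge\dots\ge\Pi_{e_\ell}\ge\Pi_e\ \text{ for all other } e\}.$$
Its *value* is the minimum of $f$ on $P_\sigma$, or $+\infty$ if $P_\sigma$ is empty.

We use the tree of Lim et al. (2022, Section 4). In a plan $\Pi$, the position $ij$ has *saturation* $\phi_{ij}=\Pi_{ij}/\min(a_i,b_j)$. Take the largest saturation among the other entries of its row, and the largest among the other entries of its column, and let $\Phi_{ij}$ be the smaller of the two. The position *passes the filter* if
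$$\phi_{ij}\le\tau_1\quad\text{and}\quad\Phi_{ij}\le\tau_2 .$$
The choice $\tau_1=\tau_2=1$ switches the filter off. Lim et al. use $(0.5,0.5)$ and $(0.5,1)$.

The root is the empty sequence, with polytope $U(a,b)$. At each feasible node, fix an optimal plan. The children append one position that passes the filter in that plan and repeats no row or column. Our results hold however ties among optimal plans are broken. We call the nodes of depth $k$ *leaves*, and write $f_k^*$ for their least value.

Algorithm 3 of Lim et al. ranks nodes of all depths together and stops after a budget of solves. With depth one, two retained plans and no budget, its task is to find the root plan and a plan of cost $f_1^*$. For larger $k$, we study the task of finding the best plan with exactly $k$ constraints.

**Bounds and Certificates.** Let $\Omega$ be the set of pairs $(\sigma,\Pi)$ such that $\sigma$ has length $k$ and $\Pi\in P_\sigma$.

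**Definition 2.1.** A *bound* consists of a *domain* $S\subseteq\Omega$, a polyhedron $Q$ in any dimension, and an affine map $\pi$, such that $\Pi\in\pi(Q)$ for every $(\sigma,\Pi)\in S$. Its size is one plus the number of inequalities describing $Q$. Equations are free. A *library* is a finite set of bounds, and its size is the sum of their sizes.

A *$\delta$-certificate* for $D$ selects some bounds from the library and retains some of the inequalities of each, so that:

1. the selected domains are disjoint and contain every $(\sigma,\Pi)\in\Omega$ in which $\sigma$ is a leaf;
2. for each selected bound, its equations and retained inequalities imply $f(\pi(y))\ge f_k^*-\delta$.

The size of the certificate is the number of selected bounds plus the number of retained inequalities.

The library may depend arbitrarily on $a$, $b$ and $k$, and the selection may depend arbitrarily on $D$. The terminal nodes of a completed branch-and-bound run form a certificate. This includes pruning by a parent's value, pruning by a packing relaxation,¹ branching on conditions other than the next position, and adding cuts from a pool.

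Enumeration uses one bound for each sequence, with $Q=P_\sigma$. Its library and its $0$-certificates have size at most $2n^{2k+2}$.

¹ Bounds must be valid. The printed packing bound gives all $k$ constrained entries a common value, which is a relaxation for $k=1$ but not in general. For $a=b=(2/3,1/3)$, $D_{ij}=\mathbf 1[i\ne j]$ and $\sigma=(11,22)$, it returns $1/3$, while the value is $0$. Letting the constrained entries vary separately gives a valid bound of size $O(n^2)$.

**Main Results.**

**Theorem 2.2.** *Fix $0<\varepsilon<1$ and thresholds $\tau_1,\tau_2\in(0,1]$, not both equal to $1$. There is $\kappa>0$ such that, for all sufficiently large $n$ and all $1\le k\le n^\kappa$, there are marginals $a,b\in\mathbb R^n$ with the following property.*

*For every library of size at most $2^{kn^\kappa}$, there is an integer cost matrix $D\geq 0$ with $\|D\|_\infty\le n^2$ such that $f_k^*$ is finite and every $\delta$-certificate with $0\le\delta\le n^{-4}\|D\|_\infty$ has size at least*
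$$n^{(1-\varepsilon)(2k+2)}.$$

For fixed $k$, it follows that a search in this model whose bounds have size at most $t$ needs $n^{2k+2-o(1)}/t$ nodes in the worst case. If its bounds are as large as the transport problem itself, it needs $n^{2k-o(1)}$ nodes.

Some limit on the library is necessary. A library of size $2^{O(n^2\log n)}$ could store the inequality $f(\Pi)\ge f_k^*$ for every integer matrix $D$ in the stated range.

**Theorem 2.3.** *Fix $k$ and $0<\varepsilon<1$. For some $\kappa>0$, the property in Theorem 2.2 holds with lower bound $n^{(1-\varepsilon)2k}$ in each of the following cases.*

1. *Uniform marginals: $0<\tau_1<1$, $0<\tau_2\le1$, $a_i=1/m$ and $b_j=1/n$, for infinitely many pairs $m<n$ with $m/n\to1$.*
2. *No filter: $\tau_1=\tau_2=1$ and $k\ge2$, for suitable marginals and all sufficiently large $m=n$.*

In the first case every leaf is feasible, by Corollary 2.2 of Lim et al. (2022). The difficulty therefore persists when there is no infeasibility to detect.

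## 3. Embedding Quadratic Problems in the Search Tree

We now use integer masses of total $M$. Dividing by $M$ restores probability marginals and leaves the tree unchanged.

Let $\tau=\min(\tau_1,\tau_2)\in(0,1)$. Choose integers $r$ and $q$ with
$$r\ge 2/\tau,\qquad d=2kr,\qquad R=(2k+2)r,\qquad q\ge R,\qquad 1-1/q>\tau. \tag{1}$$
Write $z\in[q]^R$ as $z=(x,u,v)$, with $x\in[q]^d$ and $u,v\in[q]^r$. Split $[d]$ into consecutive groups $I_1,\dots,I_{2k}$ of size $r$. The order constraints will choose $x$, and the transport plan will choose $u$ and $v$.

Call $F$ a *quadratic function* if
$$F(z)=\sum_{p<p'}F_{pp'}(z_p,z_{p'}),$$
where the terms take nonnegative integer values and their maxima sum to at most $C:=R^2$.

**Proposition 3.1 (Embedding).** *Assume (1) and $n\ge12krq^{r+1}$. There are positive integer marginals of length $n$ and total $M\le n^2$, sequences $\sigma(x)$ of length $k$, plans $\Pi(z)\in P_{\sigma(x)}$, and a number $B$, with the following property. For every quadratic function $F$ there is an integer matrix $D\ge0$ with $\|D\|_\infty\le nqR^2$ such that:*

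*(a) $f(\Pi(z))=B+F(z)$ for all $z$;*

*(b) every leaf has value at least $B+\min F$;*

*(c) if $X_j\subseteq[q]^{I_j}$ and $|X_j|\ge R^2$ for all $j$, then $\sigma(x)$ is a leaf for at least half of the $x\in X_1\times\dots\times X_{2k}$.*

Only $D$ depends on $F$. We give the construction here and prove (b) and (c) in the Appendix.

**The Template.** We first build a bipartite graph $H$ with a row side and a column side. Each vertex $w$ has a label $p(w)\in[d]$.

- For each $p<p'\le d$, there is an isolated edge whose ends have labels $p$ and $p'$.
- For each $u\in[q]^r$ there is a path $\alpha_{u,1}\cdots\alpha_{u,d}$, and for each $v\in[q]^r$ there is a path $\beta_{v,1}\cdots\beta_{v,d}$. The $p$-th vertex has label $p$, and is on the column side exactly when $p$ is odd. The first, third, fifth, … edges of each path are its *default* edges.
- Every $\alpha_{u,d}$ is adjacent to every $\beta_{v,1}$. A source on the row side is adjacent to every $\alpha_{u,1}$. A sink on the column side is adjacent to every $\beta_{v,d}$. The source and sink have label $1$.

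Each label occurs at most $s:=2q^r+d$ times on each side. The sides have equal size, so we can add isolated edges until every label occurs exactly $s$ times on each side.

The perfect matchings of $H$ correspond to pairs $(u,v)$. Indeed, matching the source to $\alpha_{u,1}$ forces the non-default edges along that path. It then forces some edge $\alpha_{u,d}\beta_{v,1}$, followed by the non-default edges leading to the sink. All other paths must use their default edges. Denote this matching by $\mu_{uv}$.

We give each edge $ww'$ a cost $\theta_{ww'}(x_{p(w)},x_{p(w')})$ by distributing the terms of $F$.

- A term involving two coordinates of $x$ goes to its isolated edge.
- A term involving $x_p$ and a coordinate of $u$ goes to each non-default edge at $\alpha_{u,p}$. Terms involving $v$ go to the edges at $\beta_{v,p}$ in the same way.
- Terms involving only $u$ and $v$ go to $\alpha_{u,d}\beta_{v,1}$.

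The matching $\mu_{uv}$ collects each term once, so it costs $F(x,u,v)$.

**The Transport Instance.** Put $W=rqs$. Assign the odd groups $I_j$ to the row side and the even groups to the column side. A vertex $w$ of $H$ is *near* if it lies on the side of the group containing $p(w)$, and *far* otherwise. The instance has the following rows and columns, some pairs of which are *joined*.

1. **Copies.** Each vertex $w$ has copies $(w,c)$, $c\in[q]$, of mass $1$ on its own side. For each edge $ww'$, every $(w,c)$ is joined to every $(w',c')$.
2. **Guards.** Each copy of a far vertex is joined to its own guard, which has mass $1$ and lies on the opposite side.
3. **Selectors.** Group $j$ has a selector $(j,\xi)$ of mass $W$ on its own side for each $\xi\in[q]^{I_j}$. All selectors of group $2\ell-1$ are joined to all selectors of group $2\ell$. These entries form *block* $\ell$.
4. **Relays.** For each $p\in I_j$, the selector $(j,\xi)$ is joined to a relay $(j,\xi,p)$ of mass $W$. The relay is joined to $r-1$ private *fillers* of mass $W/r$. It is also joined to its *terminals*, which are the copies $(w,c)$ with $w$ near, $p(w)=p$ and $c\ne\xi_p$, and the guards of the copies $(w,\xi_p)$ with $w$ far and $p(w)=p$. Each relay has $s(q-1)+s=W/r$ terminals.
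5. **Anchors.** One row of mass $2W$ is joined to two columns of mass $W+1$. These two entries are the *anchors*. Each of the two columns is also joined to a private row of mass $1$.
6. **Padding.** One row of mass $2$ is joined to two columns of mass $1$. Isolated joined pairs of unit mass bring the dimensions to $n\times n$.

Items 1–4 contribute
$$n_{\rm core}=k(r^2+1)q^r+3krsq$$
rows and equally many columns. Since $s\le3q^r$ and $r\le q$, we have $n_{\rm core}+4\le12krq^{r+1}\le n$ and $kW\le n/4$. Every column has mass at most $W+1$, so $M\le n^2$.

Put $B=kWC$ and $\Lambda=(kW+1)C$. Joined copies cost $\theta_{ww'}(c,c')$, block entries cost $C$, and other joined pairs cost $0$. All remaining entries are *forbidden* and cost $q\Lambda$. Hence $\|D\|_\infty=q\Lambda\le nqR^2$.

**The Intended Plans.** Given $x$, call the selectors $(j,x|_{I_j})$ *used*. They determine one entry in each block, and $\sigma(x)$ lists these entries in block order.

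The plan $\Pi(x,u,v)$ puts mass $W$ on these entries. Each unused selector exchanges $W/r$ with each of its relays, and each filler exchanges its whole mass with its relay. The relays of used selectors absorb all their terminals. The remaining guards are matched with their copies. This leaves exactly one copy of each vertex $w$, namely $(w,x_{p(w)})$, and these copies are matched according to $\mu_{uv}$. Items 5 and 6 carry their unique flows on joined pairs.

No entry exceeds $W$, so $\Pi(z)\in P_{\sigma(x)}$. The cost is $B+F(z)$, which proves (a).

## 4. Lower Bounds via a Tail Inequality

For sets $A_1,\dots,A_R\subseteq[q]$, call $p$ a *miss* of $z$ if $z_p\notin A_p$. Let $h(z)$ be the number of misses, and let $Z_i=\{z:h(z)=i\}$. We use the quadratic function
$$F(z)=2\sum_{p<p'}\mathbf 1[z_p\notin A_p,\ z_{p'}\notin A_{p'}]+\sum_p\mathbf 1[z_p\in A_p]=(h(z)-1)^2+R-1, \tag{2}$$
where each one-variable term is absorbed into a pair term.

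A certificate will express $(h-1)^2$, up to its tolerance, as a sum of nonnegative slacks. These slacks must nearly vanish on $Z_1$ and must sum to about $1$ on $Z_0$. The next proposition shows that, when the sets are random, a function that is small on $Z_1$ is concentrated on few points of $Z_0$.

**Proposition 4.1 (Tail inequality).** *Let $q\ge2$, let $1\le K\le q$ be an integer, and fix $g:[q]^R\to\mathbb R_+$. If $A_1,\dots,A_R$ are independent uniformly random subsets of $[q]$, then with probability at least $1-q^R(2/3)^{K/R}$,*
$$g(Z_0)\le6\,g(Z_1)+3K^R\max_{z\in Z_0}g(z). \tag{3}$$
*A maximum over the empty set is read as $0$.*

The Appendix contains the proof. The failure probability is small enough for a union bound over a whole library.

**Proposition 4.2 (Sparse combinations).** *Let $\mathcal G$ be a family of at most $2^L$ nonnegative functions on $[q]^R$, where $L\ge0$ is an integer. Put*
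$$K=2R\,(L+R\lceil\log_2q\rceil+2)$$
*and assume $q\ge3K$. Then there are sets $A_p$ with $q/3\le|A_p|\le2q/3$ for which the following holds. Suppose that $0\le\eta\le1/(48R)$, that $Z\subseteq[q]^R$ contains at least half of $Z_0$, and that*
$$\big((h-1)^2+\eta\big)\mathbf 1_Z=\sum_{i=1}^N\lambda_ig_i,\qquad\lambda_i\ge0,\quad g_i\in\mathcal G. \tag{4}$$
*Then $N\ge\frac1{12}\big(\frac q{3K}\big)^R$.*

*Proof.* Choose the sets at random. Since $(2/3)^2<1/2$, inequality (3) fails for some $g\in\mathcal G$ with probability at most $1/4$. The assumption on $q$ gives $q\ge24R^2$. By Hoeffding's inequality, some $|A_p|$ is out of range with probability at most $2Re^{-q/18}<3/4$. Fix sets for which neither event occurs. Then
$$|Z_0|\ge(q/3)^R,\qquad |Z_1|=|Z_0|\sum_p\frac{q-|A_p|}{|A_p|}\le2R|Z_0|.$$
Each summand in (4) is at most $1+\eta$ on $Z_0$. Applying (3) to the summands and adding gives
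$$(1+\eta)\frac{|Z_0|}2\le6\eta|Z_1|+3(1+\eta)K^RN\le\frac{|Z_0|}4+3(1+\eta)K^RN .$$
Hence $N\ge|Z_0|/(12K^R)$. ∎

**Proof of Theorem 2.2.** *Parameters.* Set
$$r=\Big\lceil\frac2{\min(\varepsilon,\tau)}\Big\rceil\ge3,\qquad\kappa=\frac1{10r^2},\qquad q=\Big\lfloor\Big(\frac n{12kr}\Big)^{1/(r+1)}\Big\rfloor,\qquad L=\lceil kn^\kappa\rceil .$$
Then $R=O(n^\kappa)$ and $K=O(n^{3\kappa})$. For large $n$,
$$3K\le n^{4\kappa}\le n^{(1-2\kappa)/(r+1)}\le q\le n^{1/4}. \tag{5}$$
Thus Propositions 3.1 and 4.2 both apply. Take the marginals of Proposition 3.1, and rescale the library to integer masses.

*Choice of costs.* Consider a bound $(S,Q,\pi)$ in the library. For every $z$ with $(\sigma(x),\Pi(z))\in S$, fix $y(z)\in Q$ with $\pi(y(z))=\Pi(z)$. Each inequality of $Q$ gives a nonnegative function of $z$, equal to its slack at $y(z)$ for these $z$ and to zero for all others. Include also the indicator of these $z$.

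Over the whole library, this defines a family $\mathcal G$ of at most $2^L$ functions, without reference to any costs. Take the sets $A_p$ that Proposition 4.2 provides for $\mathcal G$. Let $D$ be the matrix that Proposition 3.1 provides for (2). For large $n$ we have $\|D\|_\infty\le nqR^2\le n^2$.

*The leaves.* Each set $X_j=\prod_{p\in I_j}A_p$ has at least $q/3\ge R^2$ elements. By (c), $\sigma(x)$ is a leaf for at least half of the points $(x,u,v)\in Z_0$.

Apply (c) again with $A_1$ replaced by its complement in $X_1$. This yields a leaf $\sigma(x)$ in which $x$ has exactly one miss. Choosing $u$ and $v$ without misses gives a plan of cost $B+R-1$. With (b), this shows that $f_k^*=B+R-1$.

*The certificate.* Consider a $\delta$-certificate of size $N$. After rescaling, its tolerance is
$$\eta=M\delta\le qR^2/n\le1/(48R)$$
for large $n$. Let $Z$ be the set of $z$ for which $(\sigma(x),\Pi(z))$ lies in a selected domain. It contains at least half of $Z_0$.

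Take a selected bound whose domain contains such a pair, so that its polyhedron is nonempty. By the affine form of Farkas' lemma, on the solution set of its equations, $f(\pi(y))-f_k^*+\eta$ is a nonnegative combination of the constant $1$ and the retained slacks. At $y(z)$ this expression equals $(h(z)-1)^2+\eta$. The domains are disjoint, so adding these identities gives (4) with at most $N$ terms.

By (5),
$$(q/3K)^r\ge n^{1-1/r-5\kappa r}=n^{1-3/(2r)}.$$
Proposition 4.2 therefore gives, for large $n$,
$$N\ge\tfrac1{12}\,n^{(1-3/(2r))(2k+2)}\ge n^{(1-2/r)(2k+2)}\ge n^{(1-\varepsilon)(2k+2)}.\qquad∎$$

The same argument applies to a single linear program with no branching.

**Corollary 4.3.** *Fix $k\ge1$ and $\varepsilon>0$. For all large $n$, there are marginals and two positions with the following property. The convex hull of the polytopes $P_\sigma$, over all sequences of length $k$ that avoid those positions, has extension complexity between $n^{2k+2-\varepsilon}$ and $2n^{2k+2}$.*

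*Proof.* The convex hull of polytopes described by $t_1,t_2,\dots$ inequalities is a projection of a polyhedron with at most $\sum_i(t_i+1)$ inequalities (Balas, 1998). This gives the upper bound.

For the lower bound, use the marginals above with $\tau=1/2$ and a smaller $\varepsilon$, and let the two positions be the anchors. A smallest extended formulation is a library with one bound, whose domain contains every $(\sigma(x),\Pi(z))$. By Lemma A.2, it implies $f\ge B+\min F$. Thus (4) holds with $\eta=0$ and $Z=[q]^R$, and the same count applies. ∎

## 5. Conclusions

For the filtered tree at inverse-polynomial accuracy, enumeration attains the best worst-case exponent among linear programming certificates drawn from libraries of size $2^{n^{o(1)}}$. Better pruning remains possible on favorable data or at coarser accuracy. The proof also leaves room for semidefinite bounds, since the hard function $(h-1)^2$ is a square.

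For uniform rectangular marginals, and for the unfiltered tree with $k\ge2$, our results place the exponent between $2k$ and $2k+2$. We have not determined it in these two cases.

## Appendix

## A. Proofs

We first complete the proof of Proposition 3.1. We then prove Proposition 4.1 and Theorem 2.3.

### A.1. Embedding

For a plan $\Pi$, let $\nu$ denote its total mass on forbidden entries.

**Lemma A.1.** *In every plan, each non-anchor entry is at most $W$ and each anchor is at least $W-\nu$. If an integer plan has $\nu=0$, has total block mass at most $kW$, and has $k$ non-anchor entries equal to $W$, then it is $\Pi(z)$ for some $z$.*

*Proof.* A non-anchor entry lies in a row or a column of mass at most $W$. An anchor's column has mass $W+1$. It receives at most $1$ from its private row and at most $\nu$ through forbidden entries. This proves the first statement.

Now let $\nu=0$. The fillers exchange all their mass with their relays, which leaves $W/r$ at each relay. Every joined pair outside the blocks and anchors therefore carries at most $W/r<W$. So the $k$ entries equal to $W$ are block entries, and all other block entries vanish. Call their selectors used. Each used selector is exhausted by its one block entry.

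A relay of a used selector must exchange its remaining mass $W/r$ with its $W/r$ terminals, so it absorbs all of them. Suppose that $(j,\xi)$ and $(j,\xi')$ are distinct used selectors. Take $p\in I_j$, a near vertex $w$ with label $p$, and $c\notin\{\xi_p,\xi'_p\}$. The copy $(w,c)$ would be absorbed twice, which is impossible. Each block thus contains exactly one of the $k$ entries, and these entries determine $x$.

An unused selector must exchange $W/r$ with each of its $r$ relays, so those relays exchange nothing with terminals. For a near vertex $w$, only the copy $(w,x_{p(w)})$ is left. For a far vertex, only the guard of $(w,x_{p(w)})$ is absorbed. The other guards must be matched with their copies, so again only $(w,x_{p(w)})$ is left. By integrality, the remaining copies are paired by a perfect matching of $H$, which is some $\mu_{uv}$. ∎

**Lemma A.2.** *Let $e_0$ be an anchor, and let $e_1,\dots,e_k$ be distinct non-anchor positions. Every $\Pi\in U(a,b)$ with $\Pi_{e_\ell}\ge\Pi_{e_0}$ for all $\ell$ has $f(\Pi)\ge B+\min F$.*

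*Proof.* Define the linear function
$$\mathcal L(\Pi)=f(\Pi)+\Lambda\sum_{\ell=1}^k(\Pi_{e_0}-\Pi_{e_\ell}).$$
The plans in question satisfy $f\ge\mathcal L$. The marginals are integers, so the vertices of $U(a,b)$ are integral. It therefore suffices to prove $\mathcal L\ge B+\min F$ on all integer plans. Note that $\Lambda=B+C\ge B+\min F$.

If $\nu\ge1$, then Lemma A.1 gives $\mathcal L\ge q\Lambda\nu-k\Lambda\nu\ge\Lambda$.

If $\nu=0$, then $\Pi_{e_0}=W$ and every term in the sum is nonnegative. If some $\Pi_{e_\ell}<W$, then $\mathcal L\ge\Lambda$. If the block mass exceeds $kW$, then $\mathcal L\ge f\ge(kW+1)C=\Lambda$. Otherwise Lemma A.1 gives $\Pi=\Pi(z)$, and $\mathcal L=B+F(z)$. ∎

**Lemma A.3.** *If $f(\Pi)\le\Lambda$, then no anchor passes the filter. Moreover, in all but at most $(k+1)/\tau$ selector rows, every entry passes.*

*Proof.* The cost bound gives $\nu\le1/q$ and block mass at most $kW+1$.

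Each anchor has saturation at least $(W-\nu)/(W+1)\ge1-1/q$. Its row contains the other anchor. Its column contains the entry of its private row, which has saturation at least $1-\nu\geq 1-1/q$. By (1), both $\phi$ and $\Phi$ exceed $\tau$ at an anchor, so it fails the filter.

Call a selector row *busy* if its block mass divided by $W$, plus its forbidden mass, exceeds $\tau$. These quantities sum to at most $k+1/W+1/q\le k+1$. So at most $(k+1)/\tau$ rows are busy.

In any other selector row, the block entries have saturation at most $\tau$. So do the forbidden entries, because all masses are at least $1$. A relay receives at least $W-W/r-\nu$ from its fillers. Its entry in the selector row is therefore at most $W/r+\nu$, with saturation at most $2/r\le\tau$. All saturations in the row are thus at most $\tau$, and all its entries pass. ∎

**Restatement of Proposition 3.1(b) and (c).** *Every leaf has value at least $B+\min F$. If $|X_j|\ge R^2$ for all $j$, then $\sigma(x)$ is a leaf for at least half of the $x\in\prod_jX_j$.*

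*Proof.* If a leaf contains no anchor, Lemma A.2 applies to every plan in its polytope. Suppose that it contains an anchor. By Lemma A.3, the ancestor at which that anchor passed the filter has value greater than $\Lambda$. Polytopes shrink along a branch, so the leaf also has value greater than $\Lambda\ge B+\min F$. This proves (b).

Every prefix of $\sigma(x)$ has value at most $\Lambda$, because its polytope contains $\Pi(x,u,v)$. Lemma A.3 therefore applies at each such prefix that is a node of the tree. At that node, every entry of the next block gives a child, except in at most $(k+1)/\tau$ rows. The fraction of $x\in\prod_jX_j$ that reach depth $k$ is at least
$$\Big(1-\frac{k+1}{\tau R^2}\Big)^k\ge1-\frac{k(k+1)r}{2R^2}\ge\frac12 .\qquad∎$$

### A.2. Tail Inequality

**Lemma A.4.** *Let $\omega_1,\dots,\omega_q\ge0$, and let $T$ index the $K$ largest of them, with ties broken by index. If $A$ is a uniformly random subset of $[q]$, then with probability at least $1-(2/3)^{K/R}$,*
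$$\sum_{c\in A}\omega_c\le2\sum_{c\notin A}\omega_c+\Big(1+\frac1R\Big)\sum_{c\in T\cap A}\omega_c .$$

*Proof.* Put $\bar\omega=K^{-1}\sum_{c\in T}\omega_c$. If $\bar\omega=0$, all weights vanish. Otherwise $t_c=\omega_c/\bar\omega$ lies in $[0,1]$ for every $c\notin T$. For these $c$, let $V_c=t_c$ if $c\in A$, and $V_c=-2t_c$ otherwise.

The function $t\mapsto\frac12\big((3/2)^t+(3/2)^{-2t}\big)$ is convex. It equals $1$ at $t=0$ and $35/36$ at $t=1$. Hence $\mathbb E\,(3/2)^{V_c}\le1$. By independence and Markov's inequality, $\sum_{c\notin T}V_c\le K/R$ with the stated probability. On this event,
$$\sum_{c\in A\setminus T}\omega_c\le2\sum_{c\notin A\cup T}\omega_c+\frac1R\sum_{c\in T}\omega_c .$$
Add $\sum_{c\in T\cap A}\omega_c$ to both sides, and use $1/R\le2$ on $T\setminus A$. ∎

**Restatement of Proposition 4.1.** *For fixed $g\ge0$, with probability at least $1-q^R(2/3)^{K/R}$, we have $g(Z_0)\le6g(Z_1)+3K^R\max_{Z_0}g$.*

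*Proof.* For a prefix $y\in[q]^p$ with $0\le p\le R$, let
$$G(y)=g\big(\{y\}\times A_{p+1}\times\dots\times A_R\big).$$
Then $G(\emptyset)=g(Z_0)$, and $G=g$ on $[q]^R$.

Fix a prefix $y$ of length $p-1$. We have $G(y)=\sum_{c\in A_p}G(yc)$, and the weights $G(yc)$ depend only on $A_{p+1},\dots,A_R$. Condition on those sets and apply Lemma A.4 to $A_p$. There are at most $q^R$ prefixes of length less than $R$. With the stated probability, all of them therefore satisfy
$$G(y)\le2\sum_{c\notin A_p}G(yc)+\Big(1+\frac1R\Big)\sum_{c\in T(y)\cap A_p}G(yc), \tag{6}$$
where $|T(y)|=K$.

Define $Y_0=\{\emptyset\}$ and $Y_p=\{yc:\ y\in Y_{p-1},\ c\in T(y)\cap A_p\}$. These prefixes have no misses, and $|Y_p|\le K^p$. Let $Z_{1,p}$ be the set of points whose only miss is $p$. Summing (6) over $Y_{p-1}$ gives
$$G(Y_{p-1})\le2g(Z_{1,p})+(1+1/R)\,G(Y_p).$$
Iterate over $p$. The sets $Z_{1,p}$ partition $Z_1$, and $(1+1/R)^R\le3$, so
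$$g(Z_0)\le6g(Z_1)+3g(Y_R).$$
Since $Y_R\subseteq Z_0$ and $|Y_R|\le K^R$, the claim follows. ∎

### A.3. Uniform Marginals and the Unfiltered Tree

**Proof of Theorem 2.3(1).** Choose $r$ and $\kappa$ as in Section 4, and let $q$ tend to infinity. Omit the paths, source and sink from $H$, and take $s=d$. Now $z=x$, $R=d=2kr$ and $C=R^2$, and $H$ has one perfect matching. Also $W=rqd=O(q)$. Build items 1–4 of the instance, so that $n_{\rm core}=\Theta(q^r)$ and all masses lie in $[1,W]$.

Equalize the masses by attaching trees of joined pairs, all of cost zero.

1. To each row of mass $t$, attach a private column of mass $W+1-t$. Raise the row's mass to $W+1$.
2. To each column of mass $t<W$, old or new, attach $W-t$ private rows of mass $1$. Raise the column's mass to $W$.
3. Apply step 1 to the rows created in step 2.

All rows now have mass $W+1$ and all columns have mass $W$. The normalized marginals are uniform, with
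$$m/n=W/(W+1),\qquad q^r\le n\le2Wn_{\rm core}=O(q^{r+1}).$$
Pairs that are not joined again cost $q\Lambda$.

If $\nu=0$, the flows on the attached trees are forced and leave the original masses on items 1–4. The plans $\Pi(z)$ therefore extend uniquely. A new pair carries $W$ exactly when it joins a former unit row to its private column, and all other new pairs carry less. Call the pairs that carry $W$ the anchors. An anchor is the only joined pair in its column, so it is at least $W-\nu$ in every plan. Every entry is at most $W$. Hence Lemmas A.1 and A.2 hold with the same proofs.

For Lemma A.3, an anchor has saturation at least $1-\nu/W>\tau_1$ when $q$ is large. Next consider a column that is joined to a selector row outside the blocks, together with the trees hanging from that column, including any fillers. In this set, column mass exceeds row mass by $W/r$ if the column is a relay, and by $1$ otherwise. Its rows can send mass outside the set only through forbidden entries. The selector's entry in that column is therefore at most $W/r+\nu$. The rest of Lemma A.3 is unchanged, and properties (a)–(c) of Proposition 3.1 follow as before.

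With $L=\lceil kn^\kappa\rceil$, the first three inequalities of (5) hold for large $q$. Moreover, $M=nW$ and $\|D\|_\infty=O(q^2)$, so $\|D\|_\infty\le n^2$ and $\eta=O(q^3/n^3)\le1/(48R)$. The argument of Section 4, without $u$ and $v$, gives
$$N\ge\tfrac1{12}(q/3K)^{2kr}\ge n^{(1-\varepsilon)2k}.\qquad∎$$

**Proof of Theorem 2.3(2).** Use the instance of Section 3 with $k-1$ blocks, choosing the parameters as for $\tau=1/2$ and keeping $L=\lceil kn^\kappa\rceil$. Append one fixed anchor to each $\sigma(x)$. The resulting sequence has length $k$ and its polytope contains $\Pi(x,u,v)$. With no filter, it is therefore a leaf.

Conversely, the two anchors share a row, so any leaf contains at most one of them. It thus contains at least $k-1$ non-anchor positions and omits some anchor $e_0$. In every plan of its polytope, those entries are at least $\Pi_{e_0}$. Lemma A.2, with $k-1$ in place of $k$, shows that the leaf has value at least $B+\min F$.

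Properties (a)–(c) hold for the extended sequences. The argument of Section 4 applies with $R=(2(k-1)+2)r=2kr$, and gives $N\ge n^{(1-\varepsilon)2k}$. ∎
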